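\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Sample size thresholds for the reduced likelihood of quasi-periodic Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-periodic Gaussian process of Nigam et al.\ is fitted by first optimizing a reduced likelihood, which omits the density of the initial period and leaves the within-period covariance unrestricted. We determine how many periods this step needs when the period $p$ is long. Suppose that $p+d$ periods are observed. The estimator exists almost surely if $d\ge2$, and with probability $p^{-3/8+o(1)}$ if $d=1$. For $d\ge2$ the likelihood is unimodal with probability $\exp\{-\log p/(\pi d^{\,d-1})\}+o(1)$, so false optima disappear at $d\sim\log\log p/\log\log\log p$. The estimator of the between-period correlation $\omega$ is consistent if and only if $d\to\infty$, and it is then asymptotically normal with variance $(1-\omega^2)/(pd)+d^{-3}$. Restoring the initial period removes the second term and gives consistency already at $d=1$.
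\end{abstract}

\section{Introduction}

Tidal, climatic and physiological signals repeat a pattern that changes from one cycle to the next. When such a signal is sampled finely, the number $p$ of observations in a cycle can be as large as the number $k$ of recorded cycles. Theory that keeps $p$ fixed does not describe these records.

The quasi-periodic Gaussian process (QPGP) of Li et al.\ \cite{Li} combines a periodic kernel with a correlation $\omega$ between successive periods. Nigam, Srivastava, Marzbanrad and Burke \cite{Nigam} extended it to general periodic kernels through a structural equation and proposed a two-stage estimator. Stage~I drops the density of the first period from the likelihood and optimizes alternately over $\omega$ and an unrestricted covariance matrix. Stage~II imposes the kernel structure on the result. Their consistency argument keeps $p$ fixed and treats the output of Stage~I as a global optimum.

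The model of Stage~I has a Kronecker product covariance. When both factors are unrestricted, exact sample size thresholds for existence and uniqueness of the maximum likelihood estimator are known \cite{DKH,DM}, as are nearly optimal error bounds for larger samples \cite{FORW}. That likelihood is geodesically convex after a change of sign \cite{Wiesel}, so it has no false optima. These results do not cover a single data matrix with one autoregressive factor.

Stage~I is also a seemingly unrelated regression with a common coefficient. Likelihoods of such regressions can be multimodal \cite{DR,Womer}, and Drton and Richardson \cite{DR} showed for two equations that the probability of this vanishes in large samples. A limiting probability of unimodality is known for the Cauchy location model \cite{Reeds}, and complex critical points of scalar autoregressive likelihoods were recently counted in \cite{AR}. Simulations have long shown that feasible generalized least squares is unreliable when there are nearly as many equations as time points \cite{BK}. We know of no earlier limit theory for the modes or the estimator of the present model near its existence threshold.

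In this article we ask how large the surplus $d=k-p$ must be for Stage~I to work. Section~\ref{s2} recalls the model. Section~\ref{s3} expresses its likelihood through $d$ independent random polynomials. Section~\ref{s4} states the results, and Section~\ref{s5} concludes. All proofs are in the supplementary material. Our contributions are the following.
\begin{itemize}
\item The existence threshold, and the exponent of the probability of existence one period below it.
\item An explicit limiting probability of unimodality, valid uniformly in $d\ge2$.
\item A necessary and sufficient condition for consistency, with a central limit theorem and convergence of the iteration to the global optimum under that condition alone.
\item The exact asymptotic cost of omitting the first period. It is negligible if and only if $d/\sqrt p\to\infty$.
\end{itemize}

\section{The QPGP and its Reduced Likelihood}\label{s2}

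A standard QPGP is observed in periodic blocks $y_1,\dots,y_k\in\mathbb R^p$ that satisfy
\begin{equation}\label{model}
y_{i+1}=\omega_0y_i+z_{i+1},\qquad z_i\sim N(0,\K_0),\qquad y_1\sim N\big(0,\K_0/(1-\omega_0^2)\big),
\end{equation}
where $y_1,z_2,\dots,z_k$ are independent. Throughout, $\omega_0\in(-1,1)$ is fixed, and
\[
s=\sqrt{1-\omega_0^2},\qquad d=k-p.
\]
We assume only that $\K_0$ is positive definite. This covers MacKay's kernel and the periodic Mat\'ern kernels, but not the singular cosine kernel.

Let $S(\omega)=\sum_{i=1}^{k-1}(y_{i+1}-\omega y_i)(y_{i+1}-\omega y_i)^\top$. Up to a constant, the reduced negative log-likelihood of \cite{Nigam} is
\[
\tilde\ell(\omega,\K)=\log\det\K+\frac{\tr(\K^{-1}S(\omega))}{k-1},
\]
which we consider for $\omega\in[-1,1]$ and positive definite $\K$. Stage~I starts from $\K_{(0)}=I$ and iterates
\begin{equation}\label{iter}
\omega_{(m)}=\arg\min_{\omega\in\mathbb R}\tr\big(\K_{(m-1)}^{-1}S(\omega)\big),\qquad \K_{(m)}=\frac{S(\omega_{(m)})}{k-1}.
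\end{equation}

If $S(\omega)$ is singular, then $\tilde\ell(\omega,\cdot)$ is unbounded below. Otherwise its only stationary point is its minimizer $S(\omega)/(k-1)$. Hence $\tilde\ell$ attains its minimum exactly when $\det S$ has no zero in $[-1,1]$. In that case its local and global minimizers correspond to those of
\[
L(\omega)=\log\det S(\omega),\qquad \omega\in[-1,1].
\]
If the density of $y_1$ is retained, profiling out $\K$ gives instead
\[
\check L(\omega)=\log\det\big(S(\omega)+(1-\omega^2)y_1y_1^\top\big)-\frac pk\log(1-\omega^2),\qquad \omega\in(-1,1).
\]
We write $\tilde\omega$ and $\check\omega$ for global minimizers of $L$ and $\check L$.

\section{Random Polynomial Model for the Likelihood}\label{s3}

Up to constants, both criteria depend on the data only through a $p$-dimensional subspace of $\mathbb R^k$; see \cite{Hoff} for this invariance. We pass to its $d$-dimensional orthogonal complement, as in the castling transforms of \cite{DMW}. The autoregressive structure makes the result explicit.

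Let $J$ be the square matrix of order $k-1$ with ones just above the diagonal and zeros elsewhere. Put
\[
N=J(I-\omega J)^{-1},\qquad T=I+(\omega-\omega_0)N,\qquad v=(1,\omega,\dots,\omega^{k-2})^\top.
\]
Let $\xi\in\mathbb R^d$ and $\Xi\in\mathbb R^{(k-1)\times d}$ have independent standard normal entries, and define the following functions of $\omega$:
\begin{equation}\label{defs}
f=s\xi+(\omega-\omega_0)\Xi^\top v,\qquad F=T\Xi,\qquad M=F^\top F,\qquad \psi=f^\top M^{-1}f.
\end{equation}
Since $\det T=1$, almost surely $M$ is invertible for every $\omega$.

\begin{proposition}\label{dual}
Let $d\ge1$. The data and $(\xi,\Xi)$ can be coupled so that, for a random $\Gamma>0$ and all $\omega\in\mathbb R$ and $t\ge0$,
\[
\det\big(S(\omega)+ty_1y_1^\top\big)=\Gamma\,(t+\psi)\det M.
\]
\end{proposition}

We drop the common constant $\log\Gamma$ from now on, so that
\begin{equation}\label{LL}
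\begin{aligned}
L&=\log\det M+\log\psi,\\
\check L&=\log\det M+\log(1-\omega^2+\psi)-\tfrac pk\log(1-\omega^2).
\end{aligned}
\end{equation}
These expressions do not involve $\K_0$. The coordinates of $f$ are independent random polynomials, and they are Kac polynomials when $\omega_0=0$. Whenever the curve $f$ passes near the origin of $\mathbb R^d$, the term $\log\psi$ creates a narrow well in $L$. In $\check L$, the first block adds $1-\omega^2$ inside this logarithm.

\section{Thresholds for Stage I}\label{s4}

In all limits $p\to\infty$, and both $d$ and $\K_0$ may depend on $p$ arbitrarily.

\subsection{Existence of the estimator}

\begin{theorem}\label{exist}
If $d\le0$, then $\tilde\ell$ is unbounded below. If $d\ge2$, it attains its minimum almost surely. If $d=1$, it attains its minimum with probability $p^{-3/8+o(1)}$ and is otherwise unbounded below.
\end{theorem}

The exponent comes from the known persistence exponent of Kac polynomials \cite{DPSZ,PS,FTZ}. Designs with small or negative $d$ do occur. The water level series of \cite{Nigam} has $p=148$ and $97$ complete blocks, and the largest supplementary simulation there has $p=k=100$. For these sizes the matrices $\K_{(m)}$, $m\ge1$, in \eqref{iter} are singular, so the iteration needs some modification.

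\subsection{Probability of unimodality}

Two surplus blocks guarantee existence, but they do not exclude false optima. Theorem~\ref{modes} is our main result.

\begin{theorem}\label{modes}
For every sequence $d=d(p)\ge2$,
\[
P\big(L\text{ has exactly one local minimizer in }[-1,1]\big)=\exp\Big(-\frac{\log p}{\pi d^{\,d-1}}\Big)+o(1).
\]
If $d\ge2$ is fixed, the number of local minimizers tends to infinity in probability.
\end{theorem}

Let $d_p$ be the least integer $d\ge2$ with $d^{\,d-1}\ge\log p$, so that $d_p\sim\log\log p/\log\log\log p$. The probability of unimodality tends to $0$ for $2\le d\le d_p-2$ and to $1$ for $d\ge d_p+1$. The formula depends on neither $\omega_0$ nor the kernel. In the coordinate $\artanh\omega$, false minima occur at rate $1/(\pi d^{\,d-1})$ over a range of length about $\log p$.

\subsection{Accuracy and the role of the first block}

\begin{theorem}\label{clt}
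The following statements hold.
\begin{enumerate}
\item If $d\to\infty$, then
\[
\Big(\frac{1-\omega_0^2}{pd}+\frac1{d^3}\Big)^{-1/2}(\tilde\omega-\omega_0)\Rightarrow N(0,1).
\]
With probability tending to one, $\tilde\omega$ is unique and the iterates \eqref{iter} converge to it.
\item If $d\ge2$ is fixed, then
\[
\lim_{\varepsilon\downarrow0}\limsup_{p\to\infty}P\big(L'\text{ has a zero in }[\omega_0-\varepsilon,\omega_0+\varepsilon]\big)=0.
\]
\item For every sequence $d\ge1$, the estimator $\check\omega$ exists almost surely and
\[
\sqrt{pd}\,(\check\omega-\omega_0)\Rightarrow N(0,1-\omega_0^2).
\]
\end{enumerate}
\end{theorem}

Thus $\tilde\omega$ is consistent if and only if $d\to\infty$. For bounded $d$ no choice of starting value helps, because no root of the likelihood equation is consistent. When $d\to\infty$, the asymptotic efficiency of $\tilde\omega$ relative to $\check\omega$ is
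\[
\Big(1+\frac{p}{(1-\omega_0^2)d^2}\Big)^{-1}.
\]
The first block is only a fraction $1/k$ of the record. Nevertheless, omitting its density changes the rate of convergence whenever $d=o(\sqrt p)$.

\section{Conclusion}\label{s5}

Stage~I has four distinct sample size requirements. It needs $d\ge2$ to exist, $d\to\infty$ to be consistent, $d^{\,d-1}/\log p\to\infty$ to be free of false optima, and $d/\sqrt p\to\infty$ to match the complete likelihood. Both profile criteria are functions of one variable and differ by a rank-one update and an explicit term, so retaining the first block is inexpensive.

These results are asymptotic, and they concern likelihoods with unrestricted within-period covariance. They do not cover Stage~II or likelihoods that impose the periodic structure from the start, and we do not claim that $\check\omega$ is optimal among all estimators.

\appendix
\section{Supplementary Material}

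\subsection{Notation and identities}\label{prelim}

We write w.h.p.\ for ``with probability tending to one'', and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Positive constants $c,C$ depend only on $\omega_0$ and on quantities held fixed. By passing to subsequences, we assume that $d/k\to\alpha\in[0,1]$ and that $d$ is constant or tends to infinity. Put
\[
r=\frac{pd}k,\qquad g(\omega)=1+\frac{(\omega-\omega_0)^2}{1-\omega^2},\qquad \gamma_d=\frac1{\pi d^{\,d-1}}.
\]
Then $r\le\min(p,d)\le2r$ and $d/k=o(r)$. Changing the sign of every second block replaces $(\omega,\omega_0)$ by $(-\omega,-\omega_0)$. Estimates near $\omega=1$ therefore have mirror images near $-1$.

\medskip\noindent\emph{Derivatives.} Entrywise calculation gives $N'=N^2$ and $v'=N^\top v$, and hence $F'=NF$ and $f'=F^\top v$. It also gives
\begin{equation}\label{kms}
I+\omega(N+N^\top)=(\omega^{|i-j|})_{i,j}=vv^\top+(1-\omega^2)N^\top N.
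\end{equation}
So $(\omega M)'\succeq0$ on $[0,1]$, and
\begin{equation}\label{mono}
M(\omega)\succeq bM(b)\qquad(0<b\le\omega\le1).
\end{equation}
Let $\beta=f'^\top M^{-1}f/\psi$ and $\Pi=F(M^{-1}-M^{-1}ff^\top M^{-1}/\psi)F^\top$. The matrix $\Pi$ is the orthogonal projection onto $\{Fx:x\perp f\}$ and has rank $d-1$. Differentiating \eqref{LL}, and then using \eqref{kms}, we get
\begin{align}
L'&=\tr\big(\Pi(N+N^\top)\big)+2\beta,\label{score1}\\
\omega L'&=|\Pi v|^2+(1-\omega^2)\|N\Pi\|_F^2-(d-1)+2\omega\beta.\label{score2}
\end{align}

\noindent\emph{Concentration.} We have $EM=\mu I$, where
\begin{equation}\label{mu}
\mu=\|T\|_F^2=(k-1)g-(\omega-\omega_0)^2\frac{1-\omega^{2k-2}}{(1-\omega^2)^2}.
\end{equation}
The Hanson--Wright inequality, applied on a $1/4$-net of the unit sphere of $\mathbb R^d$ \cite{Ver}, shows that for symmetric $H$ and $t\ge d$,
\begin{equation}\label{hw}
P\Big(\|\Xi^\top H\Xi-(\tr H)I\|>C\big(\|H\|_F\sqrt t+\|H\|t\big)\Big)\le2e^{-t}.
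\end{equation}

\noindent\emph{Scales near $\omega=1$.} Let $b_0=(1+|\omega_0|)/2$. For $\omega\in[b_0,1]$ put
\[
\delta=1-\omega+1/k,\qquad \nu=k\delta,\qquad \mathcal R=\{\omega\in[b_0,1]:\nu\ge e^{d^2},\ \delta\le e^{-d}\}.
\]
On $[b_0,1]$ we have $\omega-\omega_0\ge c$, and $N$ and $v$ have nonnegative entries. Summing geometric series gives
\begin{equation}\label{scales}
\|N\|\le\frac2\delta,\quad \|T\|\le\frac C\delta,\quad |v|^2\le\frac C\delta,\quad \mu\asymp\frac\nu{\delta^2},\quad \|NT\|_F^2\asymp\frac\nu{\delta^4}.
\end{equation}
Similarly, each coordinate of $f^{(j)}$ has variance $\asymp\delta^{-2j-1}$ for $0\le j\le3$.

A \emph{cell} is an interval $\{\omega\in[b_0,1]:2^j\le\nu\le2^{j+1}\}$ with $j\ge0$ an integer. For $\omega,\omega_*$ in one cell, put $A=I+(\omega-\omega_*)N(\omega)$. Its inverse is obtained by exchanging $\omega$ and $\omega_*$, and
\begin{equation}\label{cell}
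\|A^{\pm1}\|\le3,\qquad T(\omega)=AT(\omega_*),\qquad N(\omega)=AN(\omega_*).
\end{equation}

\noindent\emph{The limiting process.} Extend $\Xi$ to infinitely many rows, and let $f_\infty$ be the resulting power series in \eqref{defs}. Its coordinates have covariance $(1-\omega_0\omega)(1-\omega_0\omega_*)/(1-\omega\omega_*)$. With $u=\artanh\omega$ we can therefore write
\[
f_\infty(\omega)=\frac{1-\omega_0\omega}{\sqrt{1-\omega^2}}\,X(u),
\]
where $X$ has $d$ independent stationary Gaussian coordinates with covariance function $\sech$. For $d\ge2$, almost surely $X$ has no zero. Put $\phi=X^\top X'/|X|^2$. Then
\begin{equation}\label{phi}
(1-\omega^2)\frac{f_\infty^\top f_\infty'}{|f_\infty|^2}=\phi(u)+\frac{\omega-\omega_0}{1-\omega_0\omega}.
\end{equation}

\subsection{Proofs of the main results}

The proofs of Theorems~\ref{modes} and~\ref{clt} use five lemmas, which are stated and proved in Section~\ref{lemmas}.

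\begin{proof}[Proof of Proposition~\ref{dual}]
Let $Y$ be the $k\times p$ matrix with rows $y_i^\top$. For $t>0$, let $B_{\omega,t}$ have rows $\sqrt t\,e_1^\top$ and $(e_i-\omega e_{i-1})^\top$, $2\le i\le k$. Put $B=B_{\omega_0,s^2}$. The rows of $BY$ are independent $N(0,\K_0)$ vectors, so its column space is uniformly distributed.

On an enlarged probability space, choose a Haar orthogonal matrix $(U,V)$ such that $U$ spans this space. Choose also a standard Gaussian $k\times d$ matrix $G$ with the same column space as $V$. Let $\xi^\top$ be the first row of $G$, and let $\Xi$ consist of the other rows.

Put $\Omega_t=B(B_{\omega,t}^\top B_{\omega,t})^{-1}B^\top$. Then $S+ty_1y_1^\top=(BY)^\top\Omega_t^{-1}BY$ and $\det\Omega_t=s^2/t$. Jacobi's identity for complementary minors gives
\begin{equation}\label{jacobi}
\det(U^\top\Omega_t^{-1}U)=\det(V^\top\Omega_tV)/\det\Omega_t.
\end{equation}
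Hence $\det(S+ty_1y_1^\top)=\Gamma t\det(G^\top\Omega_tG)$, with $\Gamma>0$ free of $(\omega,t)$. Back substitution shows that $B_{\omega,t}^{-\top}B^\top G$ has first row $f^\top/\sqrt t$ and remaining rows $F$. Thus
\[
\det(G^\top\Omega_tG)=\det(M+ff^\top/t)=(1+\psi/t)\det M.
\]
The case $t=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
If $d\le0$, then $S$ has rank at most $k-1<p$. If $d\ge1$, Proposition~\ref{dual} shows that $\det S$ and $f$ have the same real zeros. One coordinate of $f$ has finitely many zeros, and an independent coordinate almost surely vanishes at none of them. This settles $d\ge2$.

Let $d=1$. Write $Z_m(x)=\sum_{j=0}^m\zeta_jx^j$ with independent standard normal $\zeta_j$, and put $q_m(I)=P(Z_m>0\text{ on }I)$. By \cite[Theorem~1.3]{DMu} there is a $\theta$ such that
\[
q_m([0,1])=m^{-\theta+o(1)},\qquad q_m(\mathbb R)=m^{-4\theta+o(1)}\quad(m\text{ even}).
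\]
Its value is $\theta=3/16$; see \cite{PS} and \cite[Section~3.1]{FTZ}. For even $m$ the covariance of $Z_m$ is positive on $\mathbb R^2$. Slepian's inequality and the symmetries $x\mapsto-x$ and $x\mapsto1/x$ give
\[
q_m([0,1])^2\le q_m([-1,1])\le q_m(\mathbb R)^{1/2}.
\]
So $q_m([-1,1])=m^{-3/8+o(1)}$ for even $m$.

The coefficient vector of $f$ is $B^\top G$. Its covariance $B^\top B$ is unchanged by reversing the coordinates, so $f$ has the law of $\omega^pf(1/\omega)$. Consequently $f/(1-\omega_0\omega)$ has the law of $Z_{p-1}(\omega)+s\xi\omega^p/(1-\omega_0\omega)$, with $\xi$ independent of $Z_{p-1}$.

Let $m$ be the largest even integer below $p$. Outside an event of probability $O(e^{-c\log^2p})$, the last function differs from $Z_m$ on $[-1,1]$ by at most
\[
|\omega|^m\log p\le h(\omega):=\frac{\log p}{m/2+1}\sum_{j=0}^{m/2}\omega^{2j}.
\]
The coefficient vector of $h$ has length $t=O(p^{-1/2}\log p)$. The likelihood ratio of $Z_m\pm h$ to $Z_m$ is $\exp(\pm t\eta-t^2/2)$, with $\eta$ standard normal. This is $1+o(1)$ on $\{|\eta|\le\log p\}$, whose complement has probability $O(e^{-c\log^2p})$ under all three laws. Therefore $P(Z_m\pm h>0\text{ on }[-1,1])\sim q_m([-1,1])$. It follows that $f$ has no zero in $[-1,1]$ with probability $(2+o(1))q_m([-1,1])$.
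\end{proof}

\begin{proof}[Proof of Theorem~\ref{modes}]
\emph{Fixed $d$.} Use the same infinite Gaussian array for all $k$. By \eqref{mu} and \eqref{hw}, $M/k\to gI$ and $M'/k\to g'I$ pointwise in probability. The convergence is uniform on compact subsets of $(-1,1)$, where $\|M''\|\le C\|\Xi\|^2=O_P(k)$. Thus, locally uniformly in probability,
\begin{equation}\label{fixedd}
L'\to L_\infty',\qquad L_\infty=(d-1)\log g+\log|f_\infty|^2.
\end{equation}
By \eqref{phi}, $\frac12(1-\omega^2)L_\infty'=\phi(u)+d+o(1)$ as $\omega\uparrow1$. The process $X$ is ergodic because its covariance tends to zero, and $\phi(0)$ has full support. So $L_\infty'$ almost surely changes sign infinitely often. By \eqref{fixedd}, the number of local minimizers of $L$ tends to infinity in probability. Both sides of the asserted formula then tend to zero.

\emph{The case $d\to\infty$.} For any fixed $b\in(b_0,1)$, Lemma~\ref{interior} shows that w.h.p.\ $L'$ has exactly one zero in $[-b,b]$, where it changes from negative to positive. If $\alpha>0$, Lemma~\ref{edge}(a) and its mirror image give unimodality w.h.p. This agrees with the formula, because $\gamma_d\log p\to0$.

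Let $\alpha=0$. By Lemma~\ref{edge}(b), for a suitable $b$, w.h.p.\ $\omega L'>0$ at all points with $b\le|\omega|\le1$ and $|\omega|\notin\mathcal R$. These include $\pm1$. By Lemma~\ref{edge}(c) and its mirror image, there is a deterministic $\varepsilon_p\to0$ such that w.h.p.
\[
\big|\tfrac12(1-\omega^2)L'-\phi(u)\mp d\big|\le\varepsilon_p\qquad\text{on }\pm\mathcal R.
\]
Put $I_\pm=\pm\artanh\mathcal R$, and let $E(a)$ be the event that $\phi>-a$ on $I_+$ and $\phi<a$ on $I_-$. Apart from an event of vanishing probability, $E(d-2\varepsilon_p)$ implies that $L'$ has no further zero. Likewise, failure of $E(d+2\varepsilon_p)$ implies that $\omega L'<0$ somewhere in $\pm\mathcal R$, which produces a second local minimizer.

The intervals $I_\pm$ have a common length $\rho=\frac12\max(\log k-d^2-d,0)+O(1)$. Hence $2\rho\gamma_d=\gamma_d\log p+o(1)$. By Lemma~\ref{extreme}, both events $E(d\pm2\varepsilon_p)$ have probability $\exp(-\gamma_d\log p)+o(1)$.
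\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
Part (2) follows from \eqref{fixedd}, since $L_\infty'(\omega_0)=2\phi(\artanh\omega_0)/s^2$ is almost surely nonzero. Also $\psi(\pm1)>0$ almost surely for $d\ge1$. So $\check L\to\infty$ at $\pm1$, and $\check\omega$ exists.

Let $\Lambda$ denote $L$ in part (1) and $\check L$ in part (3). By Lemma~\ref{interior}, for every fixed $b\in(b_0,1)$, w.h.p.\ $\Lambda$ has a unique minimizer $\bar\omega$ in $[-b,b]$. Moreover $\bar\omega\to\omega_0$ in probability, and w.h.p.
\begin{equation}\label{gap}
\Lambda(b)\ge\Lambda(b_0)\ge\Lambda(\bar\omega)+c_0r,
\end{equation}
where $c_0>0$ does not depend on $b$.

\emph{Step 1: $\bar\omega$ is the global minimizer.} By symmetry it suffices to exclude $\omega\ge b$. If $\alpha>0$, Lemma~\ref{edge}(a) does this for $L$. In this case $\psi(b)\ge|f(b)|^2/\|M(b)\|\ge c$ w.h.p. So \eqref{LL} gives $\check L\ge L\ge L(b)=\check L(b)-O_P(1)$ on $[b,1)$, and \eqref{gap} settles $\check L$ too.

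Let $\alpha=0$, so that $r\sim d$. We show that, for each fixed $b$,
\begin{equation}\label{value}
\inf_{\omega\ge b}\Lambda(\omega)\ge\Lambda(b)+d\log b-o_P(d).
\end{equation}
Together with \eqref{gap}, this suffices once $\log(1/b)<c_0$.

The quantity $e^L$ is $|f|^2$ times the determinant of the compression of $M$ to $f^\perp$. By \eqref{mono},
\[
L(\omega)-L(b)\ge d\log b+2\log\frac{|f(\omega)|}{|f(b)|}-\log\big(\|M(b)\|\,\|M(b)^{-1}\|\big).
\]
The last term is $O_P(1)$, and $|f(b)|^2=O_P(d)$. Lemma~\ref{paths}(c), summed over cells, gives
\[
P\big(\textstyle\inf_{[b,1]}|f|\le t\big)\le C\sum_{\text{cells}}(t\sqrt\delta)^{1/2}\le C\sqrt t.
\]
This proves \eqref{value} for $L$.

For $\check L$, equation \eqref{LL} gives $\check L\ge\log\det M+\frac dk\log(1-\omega^2+\psi)$. One coordinate of $f(1)$ has standard deviation $\asymp\sqrt k$, and that coordinate varies by $O_P(k^{-1/2})$ on $[1-k^{-2},1]$. Also $\|M\|\le Ck^3$ w.h.p. Hence $1-\omega^2+\psi\ge ck^{-3}$ on $[b,1]$ w.h.p. Since $\psi(b)=O_P(d/k)$, we have $\check L(b)=\log\det M(b)+o_P(1)$. Now \eqref{mono} proves \eqref{value} for $\check L$.

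\emph{Step 2: limit laws.} By the mean value theorem and Lemma~\ref{interior}(a),
\begin{equation}\label{taylor}
\bar\omega-\omega_0=-(1+o_P(1))\frac{s^2}{2r}\Lambda'(\omega_0).
\end{equation}
Lemma~\ref{interior}(c) and $kr=pd$ now give part (3).

At $\omega_0$ we have $F=\Xi$ and $f=s\xi$, which are independent. Condition on $\xi$ and rotate $\mathbb R^d$ so that $f=s|\xi|e_d$. Then $\Pi$ projects onto the first $d-1$ columns of $\Xi$, and
\[
\beta=\frac{v^\top(I-\Pi)\Xi e_d}{s|\xi|}=\frac{|(I-\Pi)v|}{s|\xi|}\,\eta,
\]
where $\eta$ is standard normal and independent of $(\Pi,\xi)$. The ratio $|(I-\Pi)v|^2/|v|^2$ has the $\mathrm{Beta}(p/2,(d-1)/2)$ law, and $|v|^2\to s^{-2}$. Thus the conditional variance of $2\beta$ is $(1+o_P(1))\,4p/(s^4kd)$.

The matrix $N+N^\top$ has trace zero and bounded norm, and its squared Frobenius norm is asymptotic to $2k/s^2$. By Lemma~\ref{haar} in dimension $k-1$, the first term of \eqref{score1} is asymptotically normal with mean zero and variance $4r/(ks^2)$. That term is independent of $\eta$. So \eqref{taylor} gives asymptotic normality with variance
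\[
\frac{s^4}{4r^2}\Big(\frac{4r}{ks^2}+\frac{4p}{s^4kd}\Big)=\frac{s^2}{pd}+\frac1{d^3}+\frac1{pd^2}\sim\frac{s^2}{pd}+\frac1{d^3}.
\]

\emph{Step 3: the iteration.} We have $\omega_{(1)}=\sum_{i<k}y_i^\top y_{i+1}/\sum_{i<k}|y_i|^2$. Diagonalize $\K_0$ and divide both sums by $(k-1)\tr\K_0$. Each becomes a convex combination of identically distributed sample autocovariances of a scalar autoregression. These converge in $L^1$, so $\omega_{(1)}\to\omega_0$ in probability, uniformly in $\K_0$.

Choose $\varepsilon$ so that w.h.p.\ $r/s^2\le L''\le3r/s^2$ on $I=[\omega_0-\varepsilon,\omega_0+\varepsilon]$. Then w.h.p.\ $\omega_{(1)}\in I$, and $L(\omega_{(1)})$ is below the values of $L$ at both ends of $I$.

The point $\omega_{(m+1)}$ minimizes the convex quadratic $q(\omega)=\tr(S(\omega_{(m)})^{-1}S(\omega))$. Concavity of $\log\det$ gives $L-L(\omega_{(m)})\le q-q(\omega_{(m)})$. Thus $L\le L(\omega_{(m)})$ on the whole segment from $\omega_{(m)}$ to $\omega_{(m+1)}$, and the iterates cannot leave $I$. Each step decreases $L$ by at least $L'(\omega_{(m)})^2/(2q'')$, and for given data $q''$ is bounded over $\omega_{(m)}\in I$. Hence $L'(\omega_{(m)})\to0$ and $\omega_{(m)}\to\tilde\omega$.
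\end{proof}

\subsection{Auxiliary lemmas}\label{lemmas}

\begin{lemma}\label{haar}
Let $(U,V)$ be Haar orthogonal of order $k=p+d\to\infty$, where $V$ has $d$ columns and $p,d\ge1$. Let $H$ be deterministic and symmetric with bounded norm. Put $H^\circ=H-k^{-1}(\tr H)I$, and suppose that $\|H^\circ\|_F^2/k\to h$. Define
\[
\tau(H)=\tr(V^\top H^\circ V),\qquad \sigma(H)=\|U^\top HV\|_F^2.
\]
Then $\sigma(H)/r\to h$ in $L^2$, and $\sqrt{k/r}\,\tau(H)\Rightarrow N(0,2h)$.
\end{lemma}

\begin{proof}
A diagonal entry of the randomly rotated $H^\circ$ has second moment $2\|H^\circ\|_F^2/(k(k+2))$. The squares of all entries sum to $\|H^\circ\|_F^2$, so
\[
E\sigma=\frac{pd\,\|H^\circ\|_F^2}{(k-1)(k+2)}.
\]
The function $\sqrt\sigma$ is $C$-Lipschitz in the Frobenius metric and is at most $C\sqrt r$. A $1$-Lipschitz function on $SO(k)$ has variance at most $C/k$ \cite{Meckes}, and $\sigma$ is unaffected by signs of columns. Hence $\operatorname{Var}\sigma\le Cr/k$, which proves the first claim.

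For the second we use Stein's method for Laplace eigenfunctions, as in \cite{Meckes2}. Let $\partial_{ij}$ generate the rotation in the plane of the columns $U_i$ and $V_j$. Then $\sum(\partial_{ij}\tau)^2=4\sigma$ and $\sum\partial_{ij}^2\tau=-2k\tau$. Integration by parts gives $E[\tau\varphi(\tau)]=(2/k)E[\sigma\varphi'(\tau)]$ for smooth $\varphi$. So the characteristic function $\chi$ of $\sqrt{k/r}\,\tau$ satisfies $\chi'(t)=-2ht\chi(t)+o(1)$ locally uniformly, and $\chi(t)\to e^{-ht^2}$.
\end{proof}

\begin{lemma}\label{interior}
Let $\Lambda=\check L$ with $d\ge1$, or $\Lambda=L$ with $d\to\infty$. Fix $b\in[b_0,1)$ and a sufficiently small $\varepsilon>0$.
\begin{itemize}
\item[(a)] $\sup_{|\omega-\omega_0|\le\varepsilon}|\Lambda''/r-2/s^2|\le C\varepsilon+o_P(1)$, with $C$ independent of $\varepsilon$.
\item[(b)] There is a $c>0$ such that w.h.p.\ $\operatorname{sgn}(\omega-\omega_0)\Lambda'\ge cr$ whenever $|\omega|\le b$ and $|\omega-\omega_0|\ge\varepsilon$.
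\item[(c)] $\sqrt{k/r}\,\check L'(\omega_0)\Rightarrow N(0,4/s^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_\omega$ be tridiagonal with diagonal $(1,1+\omega^2,\dots,1+\omega^2,1)$ and off-diagonal entries $-\omega$. Its inverse has entries $\omega^{|i-j|}/(1-\omega^2)$, and $Q_{\omega_0}=B^\top B$. In the notation of the proof of Proposition~\ref{dual}, put
\[
\Omega=\Omega_{1-\omega^2}=BQ_\omega^{-1}B^\top,\qquad \Psi=\log\det(V^\top\Omega V).
\]
On $[-b,b]$, the matrices $\Omega^{\pm1}$ and their first three derivatives have bounded norms. Also $\Omega(\omega_0)=I$, and
\begin{equation}\label{trace}
\det\Omega=\frac{s^2}{1-\omega^2},\qquad \tr\Omega=kg+\frac{2\omega_0(\omega-\omega_0)}{1-\omega^2}.
\end{equation}

\emph{Reduction to $\Psi$.} Put $z=(s,(\omega-\omega_0)v^\top)^\top$ and $x=\sqrt{k/d}\,V^\top z$. Up to additive constants,
\[
\check L=\Psi+\tfrac dk\log(1-\omega^2),\qquad L=\Psi+\log\big(x^\top(V^\top\Omega V)^{-1}x\big).
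\]
The second identity follows from $f=G^\top z$ and $f^\top(M+ff^\top/t)^{-1}f=\psi/(1+\psi/t)$. The function $x$ and its first three derivatives have bounded second moments on $[-b,b]$. So $x$, $x'$ and $x''$ are uniformly $O_P(1)$.

If $d\to\infty$, then $|x|/|z|\to1$ pointwise in probability. Since $|z|\ge s$, it follows that $\inf|x|\ge s/2$ w.h.p. In both cases of the lemma, the first two derivatives of $\Lambda-\Psi$ are thus uniformly $o_P(r)$. It suffices to prove (a) and (b) for $\Psi$.

\emph{Parts (a) and (c).} Differentiating the determinant of order $d$ gives $|\Psi'''|\le Cd$, and \eqref{jacobi} gives $|\Psi'''|\le Cp$. So $|\Psi'''|\le Cr$. At $\omega_0$,
\[
\Psi''=\tr\big(V^\top(\Omega''-\Omega'^2)V\big)+\sigma(\Omega').
\]
At this point, \eqref{trace} gives $\tr\Omega'=2\omega_0/s^2$, $\tr(\Omega''-\Omega'^2)=(\log\det\Omega)''=O(1)$ and $\tr\Omega''/k\to2/s^2$. Lemma~\ref{haar} now yields $\Psi''(\omega_0)/r\to2/s^2$ in probability, which proves (a). It also proves (c), because $\check L'(\omega_0)=\tau(\Omega'(\omega_0))$.

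\emph{Part (b).} Put $\Delta=(\omega-\omega_0)(1-\omega\omega_0)/(1-\omega^2)$. Comparing entries shows that
\[
\Delta Q_\omega'=gQ_\omega-Q_{\omega_0}-(g-1)(e_1e_1^\top+e_ke_k^\top).
\]
Since $g\ge1$, this implies $\Delta\Omega'\succeq\Omega^2-g\Omega$. Now use $V^\top\Omega^2V=(V^\top\Omega V)^2+V^\top\Omega UU^\top\Omega V$ and \eqref{trace} to obtain
\[
\Delta\Psi'\ge\tau(\Omega)+\sigma(\Omega)/\|\Omega\|-Cd/k.
\]
Each $Q_\omega$ differs from a circulant by a bounded matrix of rank at most two. Therefore $\|\Omega^\circ\|_F^2/k$ converges to the variance $h(\omega)$ of $|1-\omega_0e^{i\theta}|^2/|1-\omega e^{i\theta}|^2$ for uniform $\theta$. The function $h$ is continuous, and positive for $\omega\ne\omega_0$.

By Lemma~\ref{haar}, $\tau(\Omega)/r\to0$ and $\sigma(\Omega)/r\to h$ pointwise in probability. Both ratios are uniformly Lipschitz in $\omega$, because $|\tau(H)|\le2r\|H\|$ and $\sqrt{\sigma(H)}\le\sqrt{2r}\|H\|$. The convergence is thus uniform, which proves (b).
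\end{proof}

\begin{lemma}\label{paths}
Let $Z$ have $d$ independent, identically distributed, centered smooth Gaussian coordinates on an interval of length at most one. Suppose that the coordinate variances of $Z,Z',Z''$ are bounded above and those of $Z$ are bounded below. Then, with constants depending only on these bounds,
\begin{itemize}
\item[(a)] $c\sqrt d\le|Z|\le C\sqrt d$ on the whole interval, with probability at least $1-Ce^{-cd}$;
\item[(b)] $E\sup(|Z|+|Z'|)\le C\sqrt d$, for which the upper bounds suffice;
\item[(c)] $P(\min|Z|\le t)\le C\sqrt t$ if $d\ge2$.
\end{itemize}
\end{lemma}

The lemma applies to $X$ and its derivatives on unit intervals. It also applies to $\delta_*^{1/2}f$ and $\delta_*^{3/2}f'$ on a cell, in the variable $\omega/\delta_*$, where $\delta_*$ is a value of $\delta$ in the cell.

\begin{proof}
Part (b) follows from $\sup|Z|\le|Z(x_0)|+\int|Z'|$ and the same bound for $Z'$.

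For (a), split the interval into pieces of a small fixed length $\varepsilon$. On each piece, $\int|Z'|$ has mean at most $C\varepsilon\sqrt d$ and is a $C\varepsilon$-Lipschitz function of the underlying standard Gaussians. By Gaussian concentration it is at most $2C\varepsilon\sqrt d$, except with probability $e^{-cd}$. Combine this with chi-square bounds at the endpoints.

For (c), let $t\le1$, keep two coordinates, and take a grid of mesh $t^{3/2}$. If $\min|Z|\le t$, then either $\sup|Z'|>t^{-1/2}$ or $|Z|\le2t$ at a grid point. Each event has probability at most $C\sqrt t$.
\end{proof}

\begin{lemma}\label{edge}
Let $d\to\infty$. There is a fixed $b\in(b_0,1)$ for which the following hold.
\begin{itemize}
\item[(a)] If $\alpha>0$, then w.h.p.\ $L'>0$ on $[b,1]$.
\item[(b)] If $\alpha=0$, then w.h.p.\ $L'>0$ on $[b,1]\setminus\mathcal R$.
\item[(c)] If $\alpha=0$, then $\frac12(1-\omega^2)L'=\phi(u)+d+o_P(1)$ uniformly on $\mathcal R$.
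\end{itemize}
\end{lemma}

\begin{proof}
\emph{Part (a).} We may take $\K_0=I$, so that $BY$ is standard Gaussian. We have $S(1)=Y^\top Q_1Y$, and $Q_1$ has eigenvalues $2-2\cos(\pi j/k)$, $0\le j<k$. Hence $B^{-\top}Q_1B^{-1}$ has at least $p+\lfloor d/2\rfloor$ eigenvalues above some $c>0$. The standard bounds on extreme singular values of Gaussian matrices \cite{Ver} give $S(1)\succeq ckI$ and $Y^\top Y\preceq CkI$ w.h.p.

Since $\|S'\|\le C\|Y\|^2$, there is a $c_1>0$ such that w.h.p.\ $S\succeq c_1Y^\top Y$ on a fixed neighborhood of $1$. Also,
\[
\omega S'=S-(1-\omega^2)Y^\top Y+y_1y_1^\top-\omega^2y_ky_k^\top.
\]
Therefore $\omega L'\ge p-(1-\omega^2)p/c_1-1/c_1$. This is positive on $[b,1]$ for large $p$ if $b$ is close enough to one.

\emph{Part (b).} We first show that w.h.p., on all cells meeting $[b_0,1]\setminus\mathcal R$,
\begin{gather}
\|M\|\le C\frac{\nu+d}{\delta^2},\qquad M\succeq\frac{c\nu}{\delta^2}I\ \text{ if }\nu\ge C_1d,\qquad \|NF\|_F^2\ge\frac{cd\nu}{\delta^4},\label{good1}\\
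|f|^2\asymp d/\delta,\qquad |f'|^2\asymp d/\delta^3,\label{good2}
\end{gather}
where $C_1$ is a large constant. By \eqref{cell}, it is enough to check \eqref{good1} at one point of each cell.

For the first two bounds, apply \eqref{hw} with $H=T^\top T$ and $t=d+\sqrt\nu$. Here $\|H\|\le C\delta^{-2}$ and $\|H\|_F\le C\sqrt\nu\,\delta^{-2}$ by \eqref{scales}. For the third, $\|NF\|_F^2$ has mean $\asymp d\nu\delta^{-4}$ and variance at most $Cd\nu\delta^{-8}$. The total failure probability is at most $C\sum_{\text{cells}}(e^{-d-\sqrt\nu}+1/(d\nu))\to0$. Finally, only $O(d^2)$ cells meet $[b_0,1]\setminus\mathcal R$, so Lemma~\ref{paths}(a) gives \eqref{good2}.

These bounds imply $\psi\ge|f|^2/\|M\|\ge cd\delta/(\nu+d)$. They also imply
\[
f'^\top M^{-1}f'\le\frac{Cd}{(\nu+d)\delta}.
\]
Indeed, for $\nu\ge C_1d$ this follows from the lower bound on $M$. For $\nu<C_1d$ it follows from $f'^\top M^{-1}f'=v^\top FM^{-1}F^\top v\le|v|^2$. By Cauchy--Schwarz, $|\beta|\le C/\delta$.

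The range of $\Pi$ has codimension one in that of $F$, so $\|N\Pi\|_F^2\ge\|NF\|_F^2/\|M\|-\|N\|^2$. For $\nu\ge2$ we have $\delta/2\le1-\omega^2\le2\delta$, and \eqref{score2} yields
\[
\delta\omega L'\ge c\frac{d\nu}{d+\nu}-d\delta-C=\frac{d\nu}{d+\nu}\Big(c-\delta-\frac dk\Big)-C.
\]
For large $p$ this is positive when $\omega\ge b$ and $\nu\ge\nu_0$, provided that the constants $1-b$ and $1/\nu_0$ are small enough.

It remains to treat $\nu\le\nu_0$, and the estimates below are uniform on this range. Fix $\varepsilon\in(0,1)$. Let $\lambda\in\mathbb R^{k-1}$ be the unit vector whose first $\lceil\varepsilon k\rceil$ entries are equal and positive and whose other entries vanish. Put $x=\Xi^\top\lambda/d$. Then $\Xi x=\lambda+w$, where $Eww^\top=(I+\lambda\lambda^\top)/d$.

Since $T$ is upper triangular with bounded entries, $|T\lambda|\le C\varepsilon k$. By \eqref{scales} and \eqref{cell}, $|Tw|=O_P(k/\sqrt d)$. Moreover,
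\[
v^\top\lambda\ge c\sqrt{\varepsilon k},\qquad \xi^\top x=O_P(d^{-1/2}),\qquad v^\top w=O_P(\sqrt{k/d}),
\]
where the last bound follows by integrating $v'^\top w$ from $\omega=1$. Hence w.h.p.
\[
\psi\ge\frac{(f^\top x)^2}{|Fx|^2}\ge\frac c{\varepsilon k},
\]
with $c$ independent of $\varepsilon$. As $\varepsilon$ is arbitrary, $|\beta|\le|v|/\sqrt\psi=o_P(k)$.

The identity $F^\top\Pi v=f'-\beta f$, together with \eqref{good1} and \eqref{good2}, now gives
\[
|\Pi v|\ge\frac{|f'|-|\beta||f|}{\|F\|}\ge c\sqrt k.
\]
By \eqref{score2}, $\omega L'\ge ck-d-o_P(k)$, which is positive w.h.p.

\emph{Part (c).} Consider a cell meeting $\mathcal R$, and freeze $\delta$ and $\nu$ at one of its points. Apply \eqref{hw} with $t=\sqrt\nu$ to $T^\top T$ and to its derivative, at $\lceil\nu\rceil$ equally spaced points of the cell. Between these points use $\|M^{(j)}\|\le C\|M\|\delta^{-j}$ and $|\mu^{(j)}|\le C\mu\delta^{-j}$ for $j\le2$, which follow from $T'=NT$ and $T''=2N^2T$. Except with probability $C\nu e^{-\sqrt\nu}$, we obtain throughout the cell
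\[
\|M-\mu I\|+\delta\|M'-\mu'I\|\le C\mu\nu^{-1/4}.
\]
Substituting in $L'=\tr(M^{-1}M')-f^\top M^{-1}M'M^{-1}f/\psi+2\beta$ gives
\begin{equation}\label{approx}
L'=(d-1)\frac{\mu'}\mu+\frac{2f^\top f'}{|f|^2}+O(\nu^{-1/4})\Big(\frac d\delta+\frac{|f'|}{|f|}\Big).
\end{equation}

The coordinates of $(f-f_\infty)^{(j)}$ have variance at most $Ce^{-c\nu}\delta^{-2j-1}$ for $j\le2$. By Lemma~\ref{paths}(b,c) and Markov's inequality, except with probability $C\nu^{-1/40}$ we have throughout the cell
\[
\delta^{1/2}|f|\ge\nu^{-1/20},\qquad \delta^{3/2}|f'|\le\nu^{1/20},\qquad \delta^{1/2}|f-f_\infty|+\delta^{3/2}|f'-f_\infty'|\le\nu^{-1}.
\]
Thus the error in \eqref{approx} is $O(\nu^{-1/10}/\delta)$, even after $f$ is replaced by $f_\infty$. By \eqref{mu}, $(1-\omega^2)\mu'/\mu=2+O(\delta+1/\nu)$. Using \eqref{phi}, we conclude that
\[
\tfrac12(1-\omega^2)L'=\phi(u)+d+O(d\delta+\nu^{-1/10}).
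\]
The error tends to zero uniformly on $\mathcal R$. The failure probabilities sum to $o(1)$, because $\nu$ grows geometrically over the cells from a value of at least $e^{d^2}/2$.
\end{proof}

\begin{lemma}\label{extreme}
Let $d\to\infty$ and $a=d+o(1)$. If $I_+$ and $I_-$ are disjoint intervals of a common length $\rho=\rho(d)$, then
\[
P(\phi>-a\text{ on }I_+,\ \phi<a\text{ on }I_-)=e^{-2\rho\gamma_d}+o(1).
\]
\end{lemma}

\begin{proof}
We follow the classical scheme of Rice's formula and blocking \cite{LLR}. The process is not Gaussian and changes with the level, so we verify each step.

For almost every $a$, the area formula and stationarity show that the mean number of downcrossings of $-a$ per unit length is
\begin{equation}\label{rice}
p_\phi(-a)\,E\big[\phi'(0)_-\mid\phi(0)=-a\big],
\end{equation}
where $p_\phi$ is the density of $\phi(0)$ and $x_-=\max(-x,0)$. The same formula, with an indicator inserted, counts downcrossings at which the shifted path has a given property. By Sard's theorem, for almost every $a$ there are almost surely no tangencies. The probabilities to be estimated are monotone in $a$, so it suffices to use such levels.

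\emph{Step 1: the crossing rate.} Comparing covariances, we may write
\[
X(u)=\sech u\sum_{j\ge0}\zeta_j\tanh^ju
\]
with independent $\zeta_j\sim N(0,I_d)$. Thus $X(0)=\zeta_0$, $X'(0)=\zeta_1$ and $X''(0)=2\zeta_2-\zeta_0$. The variable $\sqrt d\,\phi(0)$ has Student's law with $d$ degrees of freedom. Hence
\[
p_\phi(-a)\sim\sqrt{d/(2\pi)}\,(1+a^2)^{-(d+1)/2},\qquad P(\phi(0)\le-a)\le Cd^{-d}.
\]

Given $\phi(0)=-a$, the variable $\chi=(1+a^2)|\zeta_0|^2$ is $\chi^2_{d+1}$. Also $\zeta_1=-a\zeta_0+\zeta_\perp$, where $\zeta_\perp\perp\zeta_0$ and $|\zeta_\perp|^2$ is an independent $\chi^2_{d-1}$ variable. Differentiation gives
\[
\frac{\phi'(0)}{1+a^2}=\frac{|\zeta_\perp|^2}\chi-1+\frac{2\eta}{\sqrt{(1+a^2)\chi}},
\]
with $\eta$ an independent standard normal variable. Multiplied by $\sqrt d$, the right side is bounded in $L^2$ and converges in law to $N(0,4)$. So \eqref{rice} is asymptotic to
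\[
\sqrt{\frac d{2\pi}}\cdot\frac2{\sqrt{2\pi d}}\,(1+a^2)^{-(d-1)/2}\sim\gamma_d.
\]
In particular, for every $l\ge0$,
\begin{equation}\label{upper}
P\big(\textstyle\min_{[0,l]}\phi\le-a\big)\le Cd^{-d}+(1+o(1))\,l\gamma_d.
\end{equation}

\emph{Step 2: crossings do not cluster.} We claim that, given $\phi(0)=-a$, w.h.p.\ there is no downcrossing of $-a$ in $(0,d^3]$. Under this conditioning,
\[
d|\zeta_0|^2\to1,\qquad \zeta_0^\top\zeta_1\to-1,\qquad |\zeta_1|^2/d\to2
\]
in probability. Moreover,
\[
X(u)=(\zeta_0+\zeta_1\tanh u)\sech u+\widetilde X(u)\tanh^2u,
\]
where $\widetilde X$ is an unconditioned copy of $X$, independent of $(\zeta_0,\zeta_1)$.

By Lemma~\ref{paths}(a), w.h.p.\ $|\widetilde X^{(j)}|\asymp\sqrt d$ on $[0,d^3]$ for $j\le3$. The scalar stationary Gaussian process $\zeta_1^\top\widetilde X/|\zeta_1|$ is uniformly $O_P(\sqrt{\log d})$ there, so $\zeta_1$ and $\widetilde X$ are nearly orthogonal. Hence w.h.p.
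\[
|X(u)|\ge c\sqrt d\tanh u-2/\sqrt d,\qquad |X'(u)|\le C\sqrt d\qquad(0\le u\le d^3).
\]
For a large constant $K$, this gives $|\phi|\le d/2$ on $[K/d,d^3]$.

For $y\in[0,K]$, the same representation shows that $d|X(y/d)|^2\to1-2y+2y^2$ in $C^3$, in probability. Therefore
\[
\frac{\phi(y/d)}d\to-1+\frac{2y^2}{1-2y+2y^2}\qquad\text{in }C^2[0,K].
\]
For a small fixed $y_0>0$, it follows that w.h.p.\ $\phi$ is strictly convex on $[0,y_0/d]$ and exceeds $-a$ on $[y_0/d,K/d]$. A strictly convex function starting at $-a$ can return to $-a$ only with positive derivative. This proves the claim.

At most one downcrossing in $[0,d^3]$ is not followed by another within distance $d^3$. Insert this property in \eqref{rice}. By the claim, the $L^2$ bound of Step~1 and Cauchy--Schwarz, the mean number of such downcrossings is $(1+o(1))d^3\gamma_d$. Together with \eqref{upper}, this gives
\begin{equation}\label{local}
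P\big(\textstyle\min_{[0,d^3]}\phi\le-a\big)\sim d^3\gamma_d.
\end{equation}
By time reversal, \eqref{upper} and \eqref{local} also hold for the event $\max\phi\ge a$.

\emph{Step 3: separated intervals.} We use the moving average representation of the $\sech$ process from \cite{DPSZ},
\[
X(u)=\int_{\mathbb R}2\exp\big(u-t-e^{2(u-t)}\big)\,dW(t),
\]
where $W$ is a $d$-dimensional Brownian motion. For an interval $I$ of length $d^3$, define $X_I$ by integrating only over $t$ within distance $d^2$ of $I$. Let $\phi_I=X_I^\top X_I'/|X_I|^2$.

By Lemma~\ref{paths}(b,c), except with probability $Ce^{-cd^2}$ we have on $I$
\[
|X-X_I|+|X'-X_I'|\le e^{-d^2/2},\qquad |X|\ge e^{-d^2/10},\qquad |X'|\le e^{d^2/10}.
\]
These bounds imply $|\phi-\phi_I|\le1/d$ for large $d$. Since \eqref{local} holds at every level $d+o(1)$, it also holds for $\phi_I$.

Suppose that $\rho\gamma_d$ is bounded. Pack $I_+\cup I_-$ with $m$ intervals of length $d^3$, separated by at least $2d^2$, so that the remainder consists of at most $m+2$ intervals of total length $O(md^2+d^3)$. Then $md^3\gamma_d=2\rho\gamma_d+o(1)$. By \eqref{upper}, the remainder changes the required probability by $o(1)$.

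The $m$ truncated processes are independent, and $me^{-cd^2}\to0$. The required probability is therefore
\[
\big(1-(1+o(1))d^3\gamma_d\big)^m+o(1)=e^{-2\rho\gamma_d}+o(1).
\]
If $\rho\gamma_d\to\infty$, apply this to subintervals of length $K/\gamma_d$ and let $K\to\infty$.
\end{proof}

\end{document}
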